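# Sharing the Generator Across Ranks Makes the Latent Wasserstein GAN Select the Largest Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent Wasserstein GAN (LWGAN) estimates the intrinsic dimension $r$ of a data manifold by comparing generative models of latent ranks $1,\ldots,d$. Its consistency theory fits one generator per rank. Its training algorithm shares one generator among all ranks, on the premise that the two approaches agree for expressive networks. We ask what the shared version estimates. For Lipschitz networks and a class of curved manifolds that includes paraboloids, we prove that the answer is $d$, the upper limit chosen by the user. This holds for every vanishing rank penalty and every sufficiently expressive subclass, although the data are noiseless and can be generated exactly at rank $r$. The optimal rank-one generator leaves the manifold, all higher ranks inherit the defect, and each extra coordinate removes part of it. Two-sided bounds on the resulting losses show that a penalty $\lambda\le 1/L$ and a Lipschitz bound $L\ge d$ select a population rank of order $\min\{d,\log(1/\lambda)/\log L\}$. Giving the rank to the generator as an input restores consistency.

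*Keywords*: consistency, generative adversarial networks, intrinsic dimension, nested dropout, parameter sharing, Wasserstein distance

## 1 Introduction

A latent variable generative model represents a random vector $X\in\mathbb R^p$ as $G(Z)$, where $Z\sim N(0,I_d)$. When $X$ lies on a manifold of unknown dimension $r$, one would like to learn $r$ together with $G$. Training a model for each candidate dimension is expensive, so it is common to train a single model and mask its latent coordinates at random. This article studies the statistical effect of that shortcut.

**LWGAN.** Qiu et al. (2024) combine the Wasserstein GAN (Arjovsky et al., 2017) and the Wasserstein auto-encoder (Tolstikhin et al., 2018). At rank $s$ they generate data as $G(A_sZ)$, where $A_s$ keeps the first $s$ coordinates and sets the others to zero. They select the rank that minimizes the fitted loss plus a penalty $\lambda_ns$. Their Theorem 5 states consistency when each rank is optimized separately. Their Algorithm 1 instead minimizes the loss averaged over ranks. There the encoder and the critic are told the rank, but the generator is not. Section 3.3 of that paper argues informally that the two formulations agree once the networks are expressive enough.

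**Nested models.** Random truncation of a latent code goes back to the nested dropout of Rippel et al. (2014). For linear auto-encoders with squared loss it recovers the principal components, so all truncations are optimal at once. Related linear theory appears in Bao et al. (2020) and Talukder et al. (2026). For auto-encoders with stochastic decoders, Leban (2025) gives conditions under which coordinates beyond the manifold dimension are uninformative. Ho et al. (2023) estimate intrinsic dimension with nonlinear nested auto-encoders and observe some overestimation, which they tentatively attribute to imperfect fitting or non-unique embeddings.

These results do not determine what a shared generator does. Since $G(A_1Z)$ and $G(A_sZ)$ come from one continuous map, the first distribution is supported inside the support of the second. An exact fit at any rank therefore confines the rank-one curve to the data manifold. On a curved manifold, the best curve may lie elsewhere.

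We prove that the averaged objective resolves this conflict in favor of rank one, so that the loss is positive at every rank. We then prove that each surplus coordinate reduces the loss by a definite factor. Together, these facts drive the estimated dimension to $d$. To our knowledge, the limit of this estimator has not been studied before.

Two ingredients have precedents. Projection onto a convex set is used by Lu and Slepčev (2016) and Chambolle et al. (2023) to show that optimal curves lie in the convex hull of the data, and Delattre and Fischer (2020) perturb principal curves by shrinking them. We need to push a curve strictly inside while barely moving the generator that contains it, and without increasing the Lipschitz constant. The second ingredient is the contraction argument for iterated random functions (Diaconis and Freedman, 1999), for which we construct a system with a prescribed invariant law.

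Section 2 gives the assumptions and a motivating calculation. Section 3 defines the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Issues of Generator Sharing

Let $I=[-1,1]^r$, and let $m$ be the uniform probability measure on $I$. We take $2\le r<d$ throughout. All norms are Euclidean, and $W_1$ is the 1-Wasserstein distance.

**Assumption 1.** $X=\psi(U)$, where $\psi:I\to\mathbb R^p$ is a bi-Lipschitz embedding and $U$ has a positive Lipschitz density $\rho$ with respect to $m$. We write $\mathcal X=\psi(I)$.

Such data have a single chart and no noise, and $P_X$ is a Lipschitz image of $N(0,I_r)$. The next assumption says that part of the manifold is curved.

**Assumption 2.** There are $R>0$ and a nonempty relatively open set $\mathcal U\subset\mathcal X$ such that each point of $\mathcal U$ lies on the boundary of a closed ball of radius $R$ containing $\mathcal X$.

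This holds when $\mathcal X$ lies on a sphere, as for normalized data. It also holds for the graph $\psi(u)=(u,g(u))$ of a strongly convex $C^2$ function, which separates quadratically from its tangent planes.

Assumptions 1 and 2 will give inconsistency for large $d$. To identify the limit for every $d$, we also ask that the manifold can be shrunk within itself.

**Assumption 3.** For some $\alpha\in(0,1]$, all $u,u'\in I$ and all $\sigma\in(0,1]$,
$$\|\psi(\sigma u)-\psi(\sigma u')\|\le\sigma^\alpha\|\psi(u)-\psi(u')\|.$$

Every paraboloid $\psi(u)=(u,\kappa\|u\|^2)$ with $\kappa>0$ satisfies Assumptions 2 and 3, with $\alpha=1$. So does every strongly convex $C^2$ graph with $B=\sup_u\|\nabla^2g(u)u\|<2$, with $\alpha=1-B/2$. Indeed, $u\mapsto\langle\nabla g(u),u\rangle-g(u)$ is $B$-Lipschitz, so $D(\sigma)=\psi(\sigma u)-\psi(\sigma u')$ satisfies $\sigma\langle D,D'\rangle\ge(1-B/2)\|D\|^2$.

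For intuition, suppose that the data lie on the unit sphere. For unit vectors $x$ and $y$,
$$\|x-(1-t)y\|^2=(1-t)\|x-y\|^2+t^2.$$
Pulling the rank-one curve inward by $t$ should therefore improve its fit by order $t$. The generator only needs to change near the first latent axis, which has probability zero at every higher rank. The cost to those ranks should be $o(t)$, so a generator that fits them exactly should not be optimal.

## 3 The Shared-Generator LWGAN

### 3.1 Losses and optimal profiles

Fix a compact convex set $\mathcal K\supset\mathcal X$, such as a box of pixel values. We use three function classes:

- $\mathcal G_L$ consists of the $L$-Lipschitz generators $G:\mathbb R^d\to\mathcal K$.
- $\mathcal Q_L$ consists of the tuples $Q=(Q_1,\ldots,Q_d)$ of $L$-Lipschitz encoders $Q_s:\mathbb R^p\to A_s\mathbb R^d$.
- $\mathcal F_1$ consists of the tuples $f=(f_1,\ldots,f_d)$ of 1-Lipschitz critics on $\mathcal K$.

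For independent samples $X_i\sim P_X$ and $Z_i\sim N(0,I_d)$, the LWGAN loss at rank $s$ is
$$\hat\ell_{n,s}(G,Q,f)=\frac1n\sum_{i=1}^n\Big[\|X_i-G(Q_s(X_i))\|+f_s(G(Q_s(X_i)))-f_s(G(A_sZ_i))\Big].$$
Maximizing its expectation over $\mathcal F_1$ gives
$$\ell_s(G,Q)=\mathbb E\|X-G(Q_s(X))\|+W_1\big(P_{G(Q_s(X))},P_{G(A_sZ)}\big).$$
The shared population problem is
$$J=\inf_{G\in\mathcal G_L,\,Q\in\mathcal Q_L}\ \sum_{s=1}^d\ell_s(G,Q).\tag{1}$$

**Definition 1.** An *optimal profile* $(\ell_1^*,\ldots,\ell_d^*)$ is a limit of the vectors $(\ell_s(G,Q))_{s\le d}$ along a minimizing sequence for (1).

The losses are bounded, so the optimal profiles form a nonempty compact set. Our results apply to all of them.

### 3.2 The estimators

In practice one optimizes over subclasses $\mathcal G\subset\mathcal G_L$, $\mathcal Q\subset\mathcal Q_L$ and $\mathcal F\subset\mathcal F_1$.

**Definition 2.** The subclasses are *$\eta$-expressive* if $\inf_{\mathcal G\times\mathcal Q}\sum_s\ell_s\le J+\eta$ and, for every $(G,Q)\in\mathcal G\times\mathcal Q$,
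$$\sup_{f\in\mathcal F}\sum_s\mathbb E\hat\ell_{n,s}(G,Q,f)\ge\sum_s\ell_s(G,Q)-\eta.$$

The full classes are $0$-expressive. If $\mathcal K$ is a box and $\eta>0$, the ReLU networks that obey the Lipschitz bounds are $\eta$-expressive once their size and weight limits are large enough. The reason is that an $L$-Lipschitz map is a locally uniform limit of $L$-Lipschitz piecewise linear maps, and these are ReLU networks (Arora et al., 2018).

Up to a factor $d$, Algorithm 1 of Qiu et al. (2024) targets
$$\inf_{G\in\mathcal G,\,Q\in\mathcal Q}\ \sup_{f\in\mathcal F}\ \sum_{s=1}^d\hat\ell_{n,s}(G,Q,f).\tag{2}$$
A measurable choice $(\hat G,\hat Q,\hat f)$ is an *$\eta$-solution* if it attains both the outer infimum and the inner supremum to within $\eta$. The shared and the separate estimators are
$$\hat r_{\rm sh}=\arg\min_s\big\{\hat\ell_{n,s}(\hat G,\hat Q,\hat f)+\lambda_ns\big\},\qquad
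\hat r_{\rm sep}=\arg\min_s\Big\{\inf_{G,Q}\sup_f\hat\ell_{n,s}+\lambda_ns\Big\}.$$
Ties may be broken arbitrarily.

## 4 Theoretical Results

The positive constants $c$, $C$ and $L_0$ depend only on $\mathcal K$ and the objects in the assumptions. They never depend on $d$, $s$, $L$ or $n$.

### 4.1 Positive loss at every rank

Under Assumption 1, a single generator can make the losses at all ranks $s\ge r$ arbitrarily small. Our first result shows that the shared objective prefers not to do so. Put $\Lambda=L^{(r+5)/(r-1)}$.

**Theorem 1.** *Under Assumptions 1 and 2, if $L\ge L_0$, then every optimal profile satisfies*
$$\ell_s^*\ge(\Lambda\sqrt s)^{-s},\qquad s=1,\ldots,d.$$

The separate problems have value zero for $s\ge r$. Hence the two formulations differ even over the full Lipschitz classes.

### 4.2 Decay beyond the intrinsic dimension

Positive losses would be harmless if they were constant for $s\ge r$. The next result excludes this.

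**Theorem 2.** *Under Assumptions 1 and 3, if $L\ge L_0$, then every optimal profile satisfies*
$$\sum_{k>s}\ell_k^*\le L^{-1/(4r)}\min_{j\le s}\ell_j^*,\qquad r-1\le s<d.$$
*Moreover, $\ell_s^*\le L^{-(s-r+1)/(4r)}$ for $r\le s\le d$.*

The two theorems determine the order of the rank selected by a fixed penalty.

**Corollary 1.** *Under Assumptions 1–3, let $L\ge L_0$, and let $r_\lambda$ minimize $\ell_s^*+\lambda s$ for an optimal profile. For $0<\lambda<1/(2r)$,*
$$\min\left\{d,\ \frac{\log(1/(2r\lambda))}{\log(\Lambda\sqrt d)}\right\}\le r_\lambda\le r+4r\,\frac{\log(1/\lambda)}{\log L}.$$
*Each $s\in\{r,\ldots,d\}$ is the unique minimizer for all $\lambda\in[\ell_s^*,2\ell_s^*]$.*

For $d\le L$ and $\lambda\le1/L$, this gives $r_\lambda\asymp\min\{d,\log(1/\lambda)/\log L\}$, with constants depending only on $r$. The true dimension is selected on some interval of penalties, but so is every larger rank.

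### 4.3 Intrinsic dimension inconsistency

We can now state the main result. The penalty may depend on the data.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $L\ge L_0$ and $d>r$. There is $\eta>0$ such that the following hold for all $\eta$-expressive subclasses, all $\eta$-solutions of (2), and all penalties $\lambda_n\to0$ in probability.*

*(a) If Assumption 3 holds, then $\mathbb P(\hat r_{\rm sh}=d)\to1$.*

*(b) Without Assumption 3, $\mathbb P(\hat r_{\rm sh}>k)\to1$ for every $k\ge1$ with $(\Lambda\sqrt k)^k<d$. In particular, $\hat r_{\rm sh}$ is inconsistent for all sufficiently large $d$.*

**Remark 1.** Sampling the higher ranks more often does not help. Part (a) remains true, with the same $L_0$, if the terms $s\ge r$ in (1), (2) and Definition 2 receive arbitrary fixed positive weights. Only $\eta$ changes.

### 4.4 Restoring consistency

The failure is caused by sharing alone. Let $e_s$ be the $s$-th unit vector. A *rank-aware generator* is an $L$-Lipschitz map $G:\mathbb R^{2d}\to\mathcal K$, used at rank $s$ as $G(\cdot,e_s)$. Let $\hat r_{\rm aw}$ be the shared estimator over all such generators. Define
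$$\Delta_n=\max_s\ \sup_{\mathcal G_L\times\mathcal Q_L\times\mathcal F_1}|\hat\ell_{n,s}-\mathbb E\hat\ell_{n,s}|.$$
The Lipschitz bounds and the convergence of empirical measures give
$$\Delta_n\le(1+2L^2)W_1(\hat P_X,P_X)+L\,W_1(\hat P_Z,P_Z)\to0\quad\text{almost surely}.\tag{3}$$

**Theorem 4.** *Under Assumption 1, fix $L\ge L_0$ and use the full classes. Suppose that $0<\lambda_n\to0$ and $\Delta_n/\lambda_n\to0$ in probability. Then $\mathbb P(\hat r_{\rm sep}=r)\to1$. The same holds for $\hat r_{\rm aw}$ computed from $o(\lambda_n)$-solutions.*

This is the usual penalized selection argument, as in Theorem 5 of Qiu et al. (2024). It applies to the same data and Lipschitz bounds for which Theorem 3 gives the limit $d$.

## 5 Conclusion

For the curved manifolds considered here, sharing the generator changes the limit of the LWGAN dimension estimator from the intrinsic dimension to the largest rank allowed. The remedy is to give the generator the rank input that the encoder and critic already receive.

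Our results concern global near-solutions of the training objective, not the iterates of an optimizer, and we report no experiments. The spurious losses are small when $L$ is large, so a finite-sample penalty may dominate them. The results are therefore compatible with the experiments of Qiu et al. (2024), whose S-curve and Hyperplane examples also fall outside our assumptions. Flat, cylindrical and saddle-shaped manifolds remain open. So do the exact exponent of $L$ in $\ell_s^*$ and the necessity of Assumption 3 in Theorem 3(a).

## A Proof of Theorems

### A.1 Preliminaries

We write $\mathcal H$ for the convex hull of $\mathcal X$, $\Phi$ for the standard normal distribution function, and $g_\#\mu$ for the image of a measure. We use Kirszbraun's theorem (1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The threshold $L_0$ is increased finitely many times without comment.

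For a positive Lipschitz function $q$ on $I$, let $q_i$ be its integral over the last $r-i$ variables. The transformation of Rosenblatt (1952) is
$$S_q(u)_i=2\,\frac{\int_{-1}^{u_i}q_i(u_{<i},x)\,dx}{\int_{-1}^{1}q_i(u_{<i},x)\,dx}-1.$$
Its inverse $T_q:I\to I$ sends $m$ to $qm/\int q\,dm$, and is unchanged when $q$ is multiplied by a constant.

**Lemma 1.** *If $q,q'$ are $B$-Lipschitz with values in $[1/B,B]$, then $T_q$ and $S_q$ are $C_B$-Lipschitz and $\|T_q-T_{q'}\|_\infty\le C_B\|q-q'\|_\infty$, where $C_B$ depends only on $B$ and $r$.*

*Proof.* The formula for $S_q(u)_i$ is Lipschitz in $u$ and in $q$, and has slope at least $B^{-2}$ in $u_i$. Solving for one coordinate at a time shows that $T_q$ is Lipschitz. Finally, $T_q-T_{q'}=T_q\circ S_{q'}\circ T_{q'}-T_q\circ S_q\circ T_{q'}$. ∎

Let $\mathcal R_s$ be the set of maps $Y=G'\circ Q'$, where $Q':\mathcal X\to\mathbb R^s$ and $G':\mathbb R^s\to\mathbb R^p$ are $L$-Lipschitz. These sets increase with $s$. For $s\ge r$ and $L\ge L_0$ they contain the identity, with $Q'=\psi^{-1}$.

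For $Y\in\mathcal R_s$, $s<r$ and $0<\epsilon\le1$, the set $Y(\mathcal X)$ is covered by $C(L^2/\epsilon)^s$ balls of radius $\epsilon$. A ball of radius $2\epsilon$ has $P_X$-mass at most $C\epsilon^r$. Hence
$$\mathbb P(\|X-Y(X)\|\le\epsilon)\le CL^{2s}\epsilon^{r-s}.\tag{4}$$

For any $L$-Lipschitz $G:\mathbb R^d\to\mathbb R^p$, define
$$v_s(G)=\inf_{Y\in\mathcal R_s}\big\{\mathbb E\|X-Y(X)\|+W_1(P_{Y(X)},P_{G(A_sZ)})\big\}.$$
We use four properties of $v_s$.

- **(V1)** $v_s(G)\ge W_1(P_X,P_{G(A_sZ)})$, with equality for $s\ge r$.
- **(V2)** $|v_s(G)-v_s(\tilde G)|\le\mathbb E\|G(A_sZ)-\tilde G(A_sZ)\|$.
- **(V3)** $v_s(G\circ A_j)\le v_j(G)$ for $s\ge j$.
- **(V4)** Projecting $G$ onto $\mathcal H$ does not increase $v_s$. If $G$ takes values in $\mathcal H$, the infimum is attained with $G'$ taking values in $\mathcal H$.

The first three follow from the triangle inequality and the properties of $\mathcal R_s$. For (V4), the projection is 1-Lipschitz and fixes $\mathcal X$. Attainment follows from the Arzelà–Ascoli theorem after translating $Q'$ to vanish at a fixed point.

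**Lemma 2.** *(i) For every $L$-Lipschitz $G:\mathbb R^d\to\mathcal H$, the vector $(v_s(G))_s$ is a limit of loss vectors of pairs in $\mathcal G_L\times\mathcal Q_L$.*

*(ii) Every optimal profile equals $(v_s(G))_s$ for an $\mathcal H$-valued $G$ that minimizes $\sum_sv_s$ over all $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^p$.*

*Proof.* (i) Let $(G_s',Q_s')$ attain $v_s(G)$. Identify $\mathbb R^s$ with $A_s\mathbb R^d$, and put $Q_s=Q_s'+Me_s$. Define $G_M=G$ on the ball of radius $M/2$ about the origin, and $G_M(z)=G_s'(z-Me_s)$ on $Q_s(\mathcal X)$.

For large $M$, these $d+1$ sets are more than $\operatorname{diam}(\mathcal H)/L$ apart, so $G_M$ is $L$-Lipschitz on their union. Extend $G_M$ and the $Q_s$, and project $G_M$ onto $\mathcal H$. The reconstruction maps are $G_s'\circ Q_s'$, and $\mathbb E\|G_M(A_sZ)-G(A_sZ)\|\to0$. Thus $\ell_s(G_M,Q)\to v_s(G)$.

(ii) By (i) and (V4), $\sum_sv_s(G)\ge J$ for every $L$-Lipschitz $G$. Take a minimizing sequence whose loss vectors tend to $\ell^*$. Pass to a locally uniform limit of its generators, and let $G$ be the projection of that limit onto $\mathcal H$. Since $v_s\le\ell_s$, (V2) and (V4) give $v_s(G)\le\ell_s^*$. As $\sum_s\ell_s^*=J$, equality holds for every $s$. ∎

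**Lemma 3.** *For every $\epsilon>0$ and all sufficiently large $L$, independently of $d$, some $L$-Lipschitz $G:\mathbb R^d\to\mathcal H$ has $v_s(G)\le\epsilon$ for $s<r$ and $v_s(G)=0$ for $s\ge r$. In particular, $J\to0$ as $L\to\infty$, uniformly in $d$.*

*Proof.* Let $\mathrm{tent}(x)=4\operatorname{dist}(x,\mathbb Z)-1$, applied coordinatewise, and let $\xi_i=\Phi(z_i)$. For an integer $N$, set
$$G_N(z)=\psi\circ T_\rho\circ\mathrm{tent}\big(\xi_1,\ N\xi_1+\xi_2,\ \ldots,\ N^{r-1}\xi_1+\xi_r\big).$$
At $z=A_sZ$ with $s\ge r$, the argument is uniform modulo $\mathbb Z^r$. Hence $G_N(A_sZ)\sim P_X$ and $v_s(G_N)=0$.

For $s<r$, the law of the argument on the torus is a mixture of translates of the law $\nu_N$ of $(\xi_1,N\xi_1,\ldots,N^{r-1}\xi_1)$. Each nonconstant Fourier coefficient of $\nu_N$ vanishes for large $N$, so $\nu_N$ tends to the uniform law. Since $W_1$ on the torus is convex and translation invariant, we can fix $N$ with $W_1(P_X,P_{G_N(A_sZ)})\le\epsilon/3$.

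Next choose disjoint small closed cubes $I_1,\ldots,I_M\subset I$ that carry nearly all the mass. Let $Q'$ be a Lipschitz function equal to $j$ on $\psi(I_j)$. Let $G':\mathbb R\to\mathcal H$ be a polygonal path with $G'(j)\in\psi(I_j)$. The cubes can be chosen so that $Y=G'\circ Q'$ has $\mathbb E\|X-Y(X)\|\le\epsilon/3$. Once $L$ exceeds the Lipschitz constants of these fixed maps,
$$v_s(G_N)\le2\,\mathbb E\|X-Y(X)\|+W_1(P_X,P_{G_N(A_sZ)})\le\epsilon.\qquad∎$$

From now on we assume $J\le1$.

### A.2 Proof of Theorem 1

Let $G$ be the minimizer from Lemma 2(ii). We perturb $G$ near the first axis and use minimality to show that its rank-one curve stays away from $\mathcal U$.

**Step 1: an inward projection.** Let $\mathcal C$ be the set of centers of the closed balls of radius $R$ that contain $\mathcal X$. Define the depth
$$h(y)=R-\max_{o\in\mathcal C}\|y-o\|.$$
It is concave, 1-Lipschitz, nonnegative on $\mathcal H$ and zero on $\mathcal U$. At the midpoint $y_0$ of two distinct points of $\mathcal X$, it is positive.

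For $0<t<h(y_0)$, let $\Pi$ be the projection onto $\mathcal D_t=\{h\ge t\}$, which is an intersection of balls of radius $R-t$. Put $V(y)=y-\Pi y$ and $\delta(y)=\|V(y)\|$. For $y\in\mathcal H$, concavity gives $y+t(y_0-y)/h(y_0)\in\mathcal D_t$. Therefore
$$t-h(y)\le\delta(y)\le\bar t:=t\operatorname{diam}(\mathcal H)/h(y_0),\qquad y\in\mathcal H.\tag{5}$$
We take $t\le1/2$ so small that $\bar t\le\min\{R/2,\ 1/R,\ \sqrt t/4\}$.

Let $x\in\mathcal D_t$ and $0<b<1$. Since $\mathcal D_t$ is an intersection of balls of radius less than $R$, it contains the ball with center $\Pi y+b(x-\Pi y)$ and radius $b(1-b)\|x-\Pi y\|^2/(2R)$. Every point $x'$ of this ball satisfies $\langle x'-\Pi y,V(y)\rangle\le0$. Maximizing over $x'$, dividing by $b$ and letting $b\to0$ gives
$$\langle x-\Pi y,V(y)\rangle\le-\frac{\delta(y)}{2R}\|x-\Pi y\|^2.\tag{6}$$

Expand $y-y'=(\Pi y-\Pi y')+(V(y)-V(y'))$ and apply (6) twice. This yields
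$$\|y-y'\|^2\ge\Big(1+\frac{\delta(y)+\delta(y')}R\Big)\|\Pi y-\Pi y'\|^2+(\delta(y)-\delta(y'))^2.\tag{7}$$
For $x\in\mathcal H$, we also have
$$\|x-\Pi y\|^2=\|x-y\|^2+2\langle\Pi x-\Pi y,V(y)\rangle+2\langle V(x),V(y)\rangle-\delta(y)^2.$$
By (5) and (6), it follows that
$$\|x-\Pi y\|^2\le\|x-y\|^2+\bar t^{\,2}-\frac{\delta(y)}R\|\Pi x-\Pi y\|^2.\tag{8}$$

**Step 2: localizing the projection.** Put
$$\beta=L/\sqrt{R\bar t}\ge1,\qquad\tau(z)=e^{-\beta\|z-A_1z\|},\qquad\tilde G(z)=G(z)-\tau(z)V(G(z)).$$
We claim that $\tilde G$ is $L$-Lipschitz. It is Lipschitz because $\tau$ and $V\circ G$ are bounded and Lipschitz, so it suffices to bound its derivative almost everywhere.

Fix a point $z$ where $G$, $\Pi\circ G$ and $\tau$ are differentiable. Let $\partial$ be the derivative in a unit direction, and write $V=V(G(z))$ and $\delta=\|V\|$. Then
$$\partial\tilde G=(1-\tau)\,\partial G+\tau\big\{\partial(\Pi\circ G)-(\partial\log\tau)V\big\}.$$
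The function $z'\mapsto\langle\Pi G(z'),V\rangle$ is maximal at $z$, so $\partial(\Pi\circ G)$ is orthogonal to $V$. By (7) and $\delta\le R/2$,
$$\|\partial(\Pi\circ G)\|^2\le\frac{L^2}{1+2\delta/R}\le L^2(1-\delta/R).$$
The vector in braces thus has squared norm at most $L^2(1-\delta/R)+\beta^2\bar t\delta=L^2$. Since $0<\tau\le1$, the claim follows.

**Step 3: the cost at higher ranks.** Let $\chi_k$ be the norm of a standard normal vector in $\mathbb R^k$, with $\chi_0=0$. Splitting off one coordinate gives $\chi_k\ge(\chi_1+\chi_{k-1}')/2$ with independent summands. We have $\mathbb Ee^{-\beta\chi_1/2}\le C/\beta$. Also $\sum_k\mathbb Ee^{-\chi_k/2}<\infty$, because $\mathbb P(\chi_k\le\sqrt k/2)$ decays exponentially. By (V2),
$$\sum_{s=2}^d\{v_s(\tilde G)-v_s(G)\}\le\bar t\sum_{k\ge1}\mathbb Ee^{-\beta\chi_k}\le\frac{C\bar t}\beta\le\frac{Ct^{3/2}}L.\tag{9}$$

**Step 4: the gain at rank one.** Let $Y=Y(X)\in\mathcal H$ attain $v_1(G)$. Couple it optimally with $Y'\sim P_{G(A_1Z)}$. Put $\varepsilon_1=\|X-Y\|$ and $\varepsilon_2=\|Y-Y'\|$, so that $v_1(G)=\mathbb E(\varepsilon_1+\varepsilon_2)$. Define
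$$\Gamma_1=\sqrt{\varepsilon_1^2+\bar t^{\,2}}-\|X-\Pi Y\|,\qquad\Gamma_2=\varepsilon_2-\|\Pi Y-\Pi Y'\|.$$
Both are nonnegative by (7) and (8). Since $\Pi\circ Y\in\mathcal R_1$ and $\tilde G=\Pi\circ G$ on the first axis,
$$v_1(\tilde G)\le v_1(G)+\mathbb E\min\{\bar t,\bar t^{\,2}/\varepsilon_1\}-\mathbb E(\Gamma_1+\Gamma_2).$$

Let $a=L^{-2/(r-1)}$. Because $r\ge2$, (4) gives $\mathbb P(\varepsilon_1\le\epsilon)\le C\epsilon/a$ for all $\epsilon>0$. Therefore
$$\mathbb E\min\{\bar t,\bar t^{\,2}/\varepsilon_1\}\le\int_0^{\bar t}\min\Big\{1,\frac{C\bar t^{\,2}}{au}\Big\}\,du\le\frac{Ct^2\log(1/t)}a.$$
The minimality of $G$, together with (9), now yields
$$\mathbb E(\Gamma_1+\Gamma_2)\le\frac{Ct^2\log(1/t)}a+\frac{Ct^{3/2}}L.\tag{10}$$

We claim that $\Gamma_1+\Gamma_2\ge ct^{3/2}$ on the event $E=\{h(Y')\le t/2,\ \varepsilon_1\ge\sqrt t\}$. On this event $\delta(Y')\ge t/2$ by (5), and there are two cases.

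If $\delta(Y)\ge t/4$, we use $\|\Pi X-\Pi Y\|\ge\varepsilon_1-2\bar t\ge\varepsilon_1/2$ in (8) to get
$$\Gamma_1\ge\frac{t\varepsilon_1^2/(16R)}{2\sqrt{\varepsilon_1^2+\bar t^{\,2}}}\ge ct\varepsilon_1\ge ct^{3/2}.$$

If $\delta(Y)<t/4$, put $P=\|\Pi Y-\Pi Y'\|$. For a small enough $c$, (7) and the arithmetic–geometric mean inequality give
$$\varepsilon_2^2\ge P^2+\frac{tP^2}{2R}+\frac{t^2}{16}\ge(P+ct^{3/2})^2.$$
Thus $\Gamma_2\ge ct^{3/2}$, and the claim is proved.

Now choose $t=a^{5/2}=L^{-5/(r-1)}$. The claim and (10) imply
$$\mathbb P(h(Y')\le t/2)\le\mathbb P(E)+\mathbb P(\varepsilon_1<\sqrt t)\le C\big(a^{1/4}\log(1/a)+1/L\big).\tag{11}$$
The right side tends to zero as $L\to\infty$.

**Step 5: passing to rank $s$.** Choose $x_0\in\mathcal U$ and $\varrho>0$ such that all points of $\mathcal X$ within $3\varrho$ of $x_0$ belong to $\mathcal U$. Let $\pi_0=\mathbb P(\|X-x_0\|\le\varrho)>0$. Since $\mathbb E\|X-Y'\|\le J$,
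$$\mathbb P(\|Y'-x_0\|\le2\varrho)\ge\pi_0-J/\varrho.\tag{12}$$

For large $L$, Lemma 3, (11) and (12) show that, with probability at least $\pi_0/2$, the point $G(A_1Z)$ has depth greater than $t/2$ and is within $2\varrho$ of $x_0$. Its distance from $\mathcal X$ is then at least $\min\{t/2,\varrho\}=t/2$.

The independent event $\|(Z_2,\ldots,Z_s)\|\le t/(4L)$, where subscripts here denote coordinates, has probability at least $(ct/(L\sqrt s))^{s-1}$. When both events occur, $\operatorname{dist}(G(A_sZ),\mathcal X)\ge t/4$. By (V1),
$$\ell_s^*\ge\mathbb E\operatorname{dist}(G(A_sZ),\mathcal X)\ge\frac{\pi_0t}8\Big(\frac{ct}{L\sqrt s}\Big)^{s-1}.$$
Since $t/L=L^{1/(r-1)}/\Lambda$, this is at least $(\Lambda\sqrt s)^{-s}$ for $L\ge L_0$. ∎

### A.3 Proof of Theorem 2

The main step is to use one Gaussian coordinate to choose a random contraction that preserves $P_X$ exactly.

**Lemma 4.** *Under Assumptions 1 and 3, let $L\ge L_0$, and let $\zeta\sim N(0,1)$ be independent of $X$. There is $F:\mathbb R^p\times\mathbb R\to\mathcal H$ such that:*

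*(a) $F(y,0)=y$ for $y\in\mathcal H$;*

*(b) $\|F(y,w)-F(y',w')\|^2\le\|y-y'\|^2+L^2|w-w'|^2$;*

*(c) $F(X,\zeta)\sim P_X$;*

*(d) $\mathbb E\operatorname{Lip}(F(\cdot,\zeta))\le\theta:=\frac12L^{-1/(4r)}$.*

*Proof.* Fix a large integer $N$, to be chosen later. The constants below do not depend on $N$. A *state* is a pair $(g,q)$ consisting of a Lipschitz map $g:I\to I$ and a positive Lipschitz function $q$ on $I$. It defines the map
$$\phi=\psi\circ g\circ T_q\circ S_\rho\circ\psi^{-1}:\mathcal X\to\mathcal X,\qquad\phi_\#P_X=\frac{\psi_\#g_\#(qm)}{\int q\,dm}.\tag{13}$$
We build a tree of states whose measures add up to $P_X$, and then let $w$ walk along it.

**The trunk.** Let $b_j(u)=u/N+c_j$, $j\le N^r$, map $I$ onto the cubes of its regular subdivision. Define states $(g_v,q_v)$ for $v\in[0,1]$ in three stages of equal length.

1. Take $q_v=\rho$ and $g_v(u)=\sigma u$, where $\sigma^\alpha=\cos\vartheta$ and $\vartheta$ increases linearly from $0$ to $\arccos(N^{-\alpha})$. Note that $|d\sigma/d\vartheta|\le\alpha^{-1}\sin\vartheta$.
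2. Keep $g_v(u)=u/N$, and move $q_v$ linearly from $\rho$ to $\rho\circ g_v$.
3. Take $g_v(u)=u/N+c(v)$ and $q_v=\rho\circ g_v$, where $c(v)$ moves at constant speed along a polygon from $0$ through all the $c_j$.

Each $g_v(I)$ is a subcube of $I$ with side at least $2/N$. Both $g_v$ and $q_v$ are $CN^r$-Lipschitz in $v$ for the supremum norm.

**The branches.** Let $m_1$ be uniform on $[-1,1]$, and let $m^+_{v,i}$ be uniform on the $i$-th side of $g_v(I)$. With $\gamma=1/(2N)$, the probability measure
$$m^-_{v,i}=\frac{m_1-\gamma m^+_{v,i}}{1-\gamma}$$
has density at least $1/2$ with respect to $m_1$.

Let $k^\pm_{v,i}$ be the increasing map that sends $m_1$ to $m^\pm_{v,i}$. These maps are 2-Lipschitz. When $v$ changes to $v'$, the distribution function of $m^+_{v,i}$ changes by at most $CN\|g_v-g_{v'}\|_\infty$. The factor $\gamma$ cancels the factor $N$, so $k^-_{v,i}$ changes by at most $C\|g_v-g_{v'}\|_\infty$. The same bound holds for $k^+_{v,i}$, which is a coordinate of $g_v$.

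For $\omega\in\{+,-\}^r$, let $k_v^\omega$ be the product map with coordinates $k_{v,i}^{\omega_i}$. Then $k_0^\omega$ is the identity, and $k_v^{\omega}=g_v$ for $\omega=(+,\ldots,+)$. Expanding $m=\bigotimes_i\{\gamma m^+_{v,i}+(1-\gamma)m^-_{v,i}\}$ gives
$$m=\sum_\omega p_\omega\,(k_v^\omega)_\#m,$$
where $p_\omega\ge\gamma^r$, with equality for $\omega=(+,\ldots,+)$.

Put $c_*=\min\rho/(2\max\rho)$ and
$$q_v^\omega=\rho\circ k_v^\omega-c_*q_v\,\mathbf 1\{\omega=(+,\ldots,+)\}\ \ge\ \tfrac12\min\rho.$$
Multiply the expansion of $m$ by $\rho$, and use $m=N^{-r}\sum_j(b_j)_\#m$. For every $v$, we obtain
$$\rho m=c_*\gamma^r(g_v)_\#(q_vm)+\sum_{\omega,j}p_\omega N^{-r}(k_v^\omega\circ b_j)_\#\big((q_v^\omega\circ b_j)m\big).\tag{14}$$

Branch $(\omega,j)$ is the path of states $(k_v^\omega\circ b_j,\ q_v^\omega\circ b_j)$, $v\in[0,1]$. At $v=0$ this is $(b_j,\rho\circ b_j)$, up to a constant factor in the second entry. It therefore defines the same map (13) as a point of stage 3. Attach the branch at that point.

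We now have a finite metric tree and a continuous family of maps $\phi_\xi$ indexed by its points. Define a measure $\pi$ on the tree whose density at each state is the total mass of the corresponding term in (14). This density is at least $cN^{-2r}$. Integrating (14) over $v$ shows that $\pi$ is a probability measure and that
$$\int(\phi_\xi)_\#P_X\ \pi(d\xi)=P_X.\tag{15}$$
Lemma 1 applies to all the states with one constant $B$. Thus $\xi\mapsto\phi_\xi$ is $CN^r$-Lipschitz for the supremum norm. From the end of stage 1 onward, including all branches, $\operatorname{Lip}(\phi_\xi)\le C/N$.

**The walk.** Traverse stage 1 once, at speed equal to the reciprocal of the density of $\pi$. Then make a depth-first tour of the rest of the tree, crossing each edge twice at twice the reciprocal density. The walk takes total time one, has occupation measure $\pi$, and has speed at most $CN^{2r}$.

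Write $\phi_w$ for the map reached at time $2\Phi(|w|)-1$. Then $\phi_0$ is the identity, and $\phi_\zeta(X)\sim P_X$ by (15). Stage 1 corresponds to an interval $|w|\le w_0$, with $\mathbb P(|\zeta|\le w_0)\le\gamma^r\le1/N$.

Let $\varpi:\mathbb R^p\to\mathcal X$ be a Lipschitz retraction. One is obtained by extending $\psi^{-1}$, projecting onto $I$, and applying $\psi$. For a constant $C_1$,
$$\|\phi_w-\phi_{w'}\|_\infty\le C_1N^{3r}|w-w'|,\qquad\operatorname{Lip}(\phi_w\circ\varpi)\le C_1/N\quad\text{for }|w|\ge w_0.$$
Choose the largest $N$ with $C_1N^{3r}\le L/2$. For large $L$, we then have $(1+C_1)/N\le\theta\le1/2$.

**The extension.** Define $F(y,w)=\phi_w(\varpi(y))$ on the set where $y\in\mathcal X$ or $|w|\ge w_0$. Take two points of this set with $|w'|\le|w|$. If $|w|\ge w_0$, then
$$\|F(y,w)-F(y',w')\|\le\tfrac12\|y-y'\|+\tfrac L2|w-w'|.$$
If $|w|<w_0$, then $y,y'\in\mathcal X$. Let $\vartheta$ be the angle at $w$. The angle increases with $|w|$ and is $CN^{2r}$-Lipschitz. Assumption 3 and the bound on $d\sigma/d\vartheta$ give
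$$\|F(y,w)-F(y',w')\|\le\cos\vartheta\,\|y-y'\|+CN^{2r}\sin\vartheta\,|w-w'|.$$
For large $L$ we have $CN^{2r}\le L$, so the Cauchy–Schwarz inequality gives (b) in both cases.

Extend $F$ by Kirszbraun's theorem for the norm $(\|y\|^2+L^2w^2)^{1/2}$, and project onto $\mathcal H$. Properties (b) and (c) are preserved. The fixed points of the 1-Lipschitz map $F(\cdot,0)$ form a convex set containing $\mathcal X$, which proves (a). Finally, $\mathbb E\operatorname{Lip}(F(\cdot,\zeta))\le1/N+C_1/N\le\theta$. ∎

We now prove the theorem. Let $G$ be the minimizer from Lemma 2(ii). Fix $s$ with $r-1\le s<d$, and let $j\le s$ minimize $\ell_j^*$ over $1,\ldots,s$. Let $G^{(s)}$ be the restriction of $G\circ A_j$ to $\mathbb R^s$, and define
$$G^{(k+1)}(z,w)=F(G^{(k)}(z),w),\qquad(z,w)\in\mathbb R^k\times\mathbb R,\quad s\le k<d.$$
By (a) and (b), each map is $L$-Lipschitz and extends the previous one.

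Let $\nu_k$ be the image of $N(0,I_k)$ under $G^{(k)}$. Couple $X$ optimally with $Y\sim\nu_k$, independently of $\zeta$. By (c) and (d),
$$W_1(P_X,\nu_{k+1})\le\mathbb E\|F(X,\zeta)-F(Y,\zeta)\|\le\theta\,W_1(P_X,\nu_k).$$
Also $W_1(P_X,\nu_s)\le\ell_j^*$. Every $k>s$ satisfies $k\ge r$, so (V1) gives $v_k(G^{(d)})\le\theta^{k-s}\ell_j^*$.

The losses at ranks $k\le j$ are unchanged. For $j<k\le s$, (V3) gives $v_k(G^{(d)})\le\ell_j^*\le\ell_k^*$. By the minimality of $G$,
$$\sum_{k>s}\ell_k^*\le\frac\theta{1-\theta}\,\ell_j^*\le L^{-1/(4r)}\ell_j^*.$$
Iterating from $\ell_{r-1}^*\le J\le1$ proves the last assertion. ∎

### A.4 Proof of Corollary 1

Put $\kappa=L^{1/(4r)}$, which we may assume exceeds $2r+1$, and write $k=r_\lambda$.

If $k<d$, let $k'=\max\{k+1,r\}$. Theorem 2 gives $\ell_{k'}^*\le\ell_k^*/2$. Comparing the penalized losses at $k$ and $k'$ then gives $\ell_k^*\le2r\lambda$. By Theorem 1, $(\Lambda\sqrt d)^{-k}\le2r\lambda$, which is the lower bound. If $k>r$, comparison with $k-1$ gives $\lambda\le\ell_{k-1}^*\le\kappa^{-(k-r)}$, which is the upper bound.

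Now let $s\ge r$ and $\lambda\in[\ell_s^*,2\ell_s^*]$. For $j>s$, we have $\ell_j^*+\lambda j>\lambda(s+1)\ge\ell_s^*+\lambda s$. For $j<s$, put $i=s-\max\{j,r-1\}\ge1$. Then $s-j\le ri$, and Theorem 2 gives
$$\ell_j^*-\ell_s^*\ge(\kappa^i-1)\ell_s^*>2ri\,\ell_s^*\ge\lambda(s-j).\qquad∎$$

### A.5 Proof of Theorem 3 and Remark 1

Write $\hat\ell_s=\hat\ell_{n,s}(\hat G,\hat Q,\hat f)$ and $\bar\ell_s=\ell_s(\hat G,\hat Q)$. For every pair in $\mathcal G\times\mathcal Q$, expressiveness gives
$$\sum_s\ell_s-\eta-d\Delta_n\le\sup_{f\in\mathcal F}\sum_s\hat\ell_{n,s}\le\sum_s\ell_s+d\Delta_n.$$
An $\eta$-solution therefore satisfies
$$\sum_s\bar\ell_s\le J+3\eta+2d\Delta_n,\qquad\sum_s\hat\ell_s\ge\sum_s\bar\ell_s-2\eta-d\Delta_n.$$
Since $\hat\ell_s\le\bar\ell_s+\Delta_n$ for every $s$, it follows that $|\hat\ell_s-\bar\ell_s|\le2\eta+2d\Delta_n$.

Fix $\epsilon>0$. By Definition 1 and the boundedness of the losses, there is $\eta\in(0,\epsilon/6]$ such that every loss vector with sum at most $J+4\eta$ is within $\epsilon/2$ of an optimal profile in the maximum norm. By (3), with probability tending to one, there is an optimal profile with
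$$\max_s|\hat\ell_s+\lambda_ns-\ell_s^*|\le2\epsilon.\tag{16}$$

For (a), Theorems 1 and 2 give $\ell_s^*-\ell_d^*\ge\frac12(\Lambda\sqrt d)^{-d}$ for all $s<d$ and all optimal profiles. If $4\epsilon$ is smaller than this gap, (16) forces $\hat r_{\rm sh}=d$.

For (b), let $k$ be the largest integer satisfying the hypothesis, if there is one. We have $\min_s\ell_s^*\le J/d\le1/d$, whereas $\ell_s^*\ge(\Lambda\sqrt k)^{-k}>1/d$ for all $s\le k$. If $4\epsilon$ is smaller than this gap, (16) forces $\hat r_{\rm sh}>k$. ∎

For Remark 1, Lemma 2 holds for the weighted sum with the same proof. The bound on $J$ in Lemma 3 is unaffected, because that generator has zero loss at the reweighted ranks. Inequality (10) holds for all small $t$, with its last term multiplied by the largest weight.

Suppose that some $\ell_s^*$ is zero. By (V1) and continuity, $G(A_s\mathbb R^d)\subset\mathcal X$. Hence $Y'\in\mathcal X$, and $\mathbb P(Y'\in\mathcal U)>0$ by (12). On this event $\delta(Y')\ge t$. Let $t\to0$ with $L$ fixed.

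- If $\varepsilon_2>0$, then (7) gives $\liminf\Gamma_2/t\ge\varepsilon_2/(2R)$.
- If $\varepsilon_2=0$, then (8) gives $\liminf\Gamma_1/t\ge\varepsilon_1/(2R)$, which is positive almost surely by (4).

Fatou's lemma gives $\liminf\mathbb E(\Gamma_1+\Gamma_2)/t>0$, contradicting (10). Thus all optimal profiles are positive, uniformly so by compactness.

The comparison in Section A.3 with $s=d-1$ gives $\ell_d^*\le\theta\min_{j<d}\ell_j^*$ for any weights. The derivation of (16) is unchanged apart from constants that depend on the weights, and (a) follows as before. ∎

### A.6 Proof of Theorem 4

Let $V_s=\inf_{G,Q}\ell_s$ and $\hat V_s=\inf_{G,Q}\sup_f\hat\ell_{n,s}$, so that $|\hat V_s-V_s|\le\Delta_n$. Lemmas 2(i) and 3 give $V_s=0$ for $s\ge r$, and (4) gives $V_s>0$ for $s<r$. For $s\ne r$,
$$(\hat V_s+\lambda_ns)-(\hat V_r+\lambda_nr)\ge V_s+\lambda_n(s-r)-2\Delta_n.$$
The right side is positive with probability tending to one. Hence $\hat r_{\rm sep}$ is consistent.

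The slices $\mathbb R^d\times\{e_s\}$ are at mutual distance $\sqrt2$. If $\sqrt2L\ge\operatorname{diam}(\mathcal K)$, then any $G_1,\ldots,G_d\in\mathcal G_L$ are the slices of one rank-aware generator, by extension and projection onto $\mathcal K$. Problem (2) therefore splits into the $d$ separate problems. Each fitted loss of an $\eta_n$-solution is then within $\eta_n$ of $\hat V_s$. The preceding argument applies with $\Delta_n+\eta_n$ in place of $\Delta_n$. ∎
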